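# Near-Exact Inference from Random Labels on Weakly Coupled Pairwise Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Node classification with a pairwise Markov Random Field (MRF) is commonly done with Belief Propagation (BP) or a linearization of it. On arbitrary graphs with $n$ nodes and maximum degree $\Delta$, worst-case tractability ends when the size $\theta$ of the log-potentials reaches order $1/\Delta$. We show that one can go much further when *the true labeling is drawn from the MRF and each label is revealed independently with probability $f$*. Fix $f>0$ and the number of classes. Then for a small constant $c$, every graph, and all positive priors and potentials with $\theta\le c/(\sqrt\Delta\log n)$, two things hold with high probability over the labels. First, the posterior can be sampled in polynomial time with total variation error $1/n$. Second, a linearization centered at beliefs estimated from the labels is stable without weakening the potentials, and it gives the true marginals with root-mean-square error $O(\Delta\theta^2\log n+1/n)$. This range exceeds $1/\Delta$ once $\Delta\gg\log^2 n$. For small constant $f$ it is optimal up to a factor $O(\log^2 n)$, unless $\mathrm{NP}=\mathrm{RP}$.

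## 1 Introduction

A pairwise MRF describes how the class of a node depends on the classes of its neighbors. Given some labels, the most accurate guess for any other node is its Maximum Marginal (MM) label, the class of largest posterior probability. This label is hard to compute, and the usual heuristic, loopy BP, need not converge. Koutra et al. (2011) and Gatterbauer et al. (2015) therefore replace BP with a linear system, and Gatterbauer (2017) extends that approach to all pairwise MRFs.

The guarantee in the last paper compares the linear system with BP rather than with the true marginals, and only in the limit of vanishing potentials. When the system is unstable, the potentials are weakened, which changes the model. We address the underlying question: *how weak must the potentials be for node classification to be solvable on every network?*

**Worst-case labels.** Let $\theta$ bound the absolute values of the log-potentials. Contraction arguments apply when $\theta$ is below a constant times $1/\Delta$ (Dobrushin 1968; Mooij and Kappen 2007), and approximate inference is NP-hard at a larger constant (Sly and Sun 2012). Spectral conditions go further on special two-class models (Eldan, Koehler, and Zeitouni 2022). Koehler, Lee, and Risteski (2022) allow outlying eigenvalues, at a cost exponential in their number.

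**Random labels.** The experiments of Gatterbauer (2017) keep a fraction $f$ of a true labeling. Random labels of this kind are known to help in three ways.

- They improve message passing on random graphs (Zhang, Moore, and Zdeborová 2014; Cai, Liang, and Rakhlin 2016).
- They make the *average* pairwise correlation small (Montanari 2008; Raghavendra and Tan 2012). This leads to coarse free energy estimates (Jain, Koehler, and Risteski 2019).
- Random advice about an optimal solution improves approximation ratios for Max-Cut (Cohen-Addad et al. 2024; Ghoshal, Makarychev, and Makarychev 2024).

None of these results computes the posterior on an arbitrary graph.

**Contributions.** We assume that the true labeling is drawn from the MRF and that nodes are labeled independently with probability $f$. For fixed $f$ and a bounded number of classes, we prove the following.

1. For $\theta\le c/(\sqrt\Delta\log n)$, with high probability over the labels, the posterior can be sampled to inverse-polynomial error in polynomial time (Theorem 3). The graph, priors, and signs and symmetries of the potentials are arbitrary, and there may be polynomially many outlying eigenvalues.
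2. In the same range, one sparse linear system is stable and approximates the true marginals (Theorem 7).
3. For small constant $f$, finding an MM label is NP-hard at $\theta\le C\log n/\sqrt\Delta$. Without labels it is NP-hard well inside our range (Theorem 9).

The first two results rest on a structural fact (Theorem 5). However unstable a weak MRF is around uniform beliefs, it is almost stable around a typical one of its own samples. Labeling a random fraction $f$ of the nodes turns this into stability with a margin of order $f$.

| | **Linearized BP** | **Contraction** | **Koehler et al.** | *this work* |
|---|---|---|---|---|
| # classes | arbitrary | arbitrary | 2 | arbitrary |
| condition | spectral radius $<1$ | $\theta\lesssim 1/\Delta$ | $O(1)$ outliers, negative ones bounded | $\theta\lesssim 1/(\sqrt\Delta\log n)$ |
| labels | arbitrary | arbitrary | arbitrary | random, from the model |
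| compared with | BP, as $\theta\to0$ | posterior | posterior | posterior |

Figure 1: Guarantees on general graphs. The constant in the last column depends on $f$ and the number of classes.

## 2 Pairwise MRFs with random labels

Each of $n\ge2$ nodes has at most $k$ classes, where $k\ge2$. Node $s$ has a positive prior $x_s$, and edge $st$ has a positive potential $\psi_{st}=\psi_{ts}^{\mathsf T}$, which may be rescaled by any positive number. Take entrywise logarithms $b_s:=\ln x_s$ and $J_{st}:=\ln\psi_{st}$, with $J_{st}=0$ for non-edges and for $s=t$. A labeling $z$ is a stack of indicator vectors $z_s$, and

$$\mathbb P(z)\propto\exp\big(b^{\mathsf T}z+\tfrac12z^{\mathsf T}Jz\big).$$

Given all other labels, node $s$ has the distribution

$$p_s(z):=\operatorname{softmax}\big(h_s(z)\big),\qquad h(z):=b+Jz .$$

We draw $z$ from $\mathbb P$. Independently, each node joins a set $S$ with probability $f$. An algorithm sees the model, $f$, and the *labels* $(S,z_S)$. We write $U$ for the unlabeled nodes and $y^*:=\mathbb E[z\mid S,z_S]$ for the true posterior marginals. For statements about running time, priors and potentials are rational.

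## 3 Inference on any weak pairwise MRF

Contraction arguments add up the influences on a node. Our condition adds up their squares.

**Definition 1** (Strength). *Let $\theta_{st}:=\|J_{st}\|_F$. The "strength" of the MRF is $\eta:=\max_s\sum_t\theta_{st}^2$.*

Thus $\eta\le k^2\Delta\theta^2$. We ignore the trivial case $\eta=0$.

**Definition 2** (Weak MRF). *Let $0<f\le1$, $0<\delta\le\frac12$, and $L:=\ln(nk/\delta)$. The MRF is "$(f,\delta)$-weak" if*

$$\eta\le c_0\,f^3/L^2, \tag{1}$$

*where $c_0>0$ is a sufficiently small absolute constant.*

**Theorem 3** (Sampling the posterior). *There is a randomized algorithm, running in time polynomial in the input size and $1/\delta$, with the following property. For every $(f,\delta)$-weak pairwise MRF, with probability at least $1-\delta$ over the labels, its output is within total variation distance $\delta$ of $\mathbb P(\,\cdot\mid S,z_S)$.*

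Averaging samples then gives every posterior marginal to within $2\delta$. The resulting label of each node is within $4\delta$ of Bayes-optimal accuracy. Taking $\delta=1/n$ gives the range in the abstract.

### Typical samples are almost stable

For a positive probability vector $p$, let

$$V(p):=\operatorname{diag}(p)-pp^{\mathsf T},\qquad R(p):=(I-p\mathbf 1^{\mathsf T})\operatorname{diag}(\sqrt p).$$

Then $V=RR^{\mathsf T}$ is the Jacobian of softmax. For stacked vectors both matrices are block diagonal. Linearizing the updates $y\leftarrow\operatorname{softmax}(b+Jy)$ at beliefs $p$ gives the matrix $V(p)J$. For uniform $p$, this agrees to first order in $J$ with the recentered potentials $\hat\psi'^{\mathsf T}$ of Gatterbauer (2017).

**Definition 4** (Stability matrix). *The "stability matrix" of a labeling is $A(z):=R(p(z))^{\mathsf T}J\,R(p(z))$. It is symmetric and has the same eigenvalues as $V(p(z))J$.*

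**Theorem 5** (Almost stability). *There is an absolute constant $c>0$ such that, for every pairwise MRF with $\eta\le c$ and every $0<\epsilon\le1$,*

$$\mathbb P\big(\lambda_{\max}(A(z))>1+\epsilon\big)\le n\exp\big(-c\,\epsilon^{3/2}/\sqrt\eta\big).$$

For example, take two classes on the complete graph, with log-potential $\beta/n$ for agreement and $-\beta/n$ for disagreement. At $\beta=2$ the top eigenvalue is about $2$ around uniform beliefs, but about $0.17$ around a typical sample. At $\beta=1$ both tend to $1$, so the constant $1$ is optimal.

### Centering at the labels

We do not know $z$, but we can estimate $h(z)$ from the labeled neighbors of each node, as in Arora, Karger, and Karpinski (1995).

**Definition 6** (Label centering). *With $\tau:=\sqrt{\eta f/L}$, the "centering point" of node $s$ is $q_s:=\operatorname{softmax}(\hat h_s)$, where*

$$\hat h_s:=b_s+\frac1f\sum_{t\in S:\ \theta_{st}\le\tau}J_{st}z_t .$$

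Let $\tilde q$ equal $q$ on $U$ and $z$ on $S$. We seek beliefs $y=q+\hat y$ on $U$ that solve

$$\hat y=\hat c+M\hat y,\qquad M:=V(q_U)J_{UU},\qquad \hat c:=V(q_U)\big(b+J\tilde q-\hat h\big)_U . \tag{2}$$

**Theorem 7** (Linearization). *For every $(f,\delta)$-weak pairwise MRF, with probability at least $1-\delta$ over the labels, all eigenvalues of $M$ lie in $[-\|J\|,\,1-f/4]$, and the unique solution of Eq. (2) satisfies*

$$\Big(\frac1n\sum_{s\in U}\|y_s-y_s^*\|_1^2\Big)^{1/2}\le\frac{C\eta L}{f^2}+\delta ,$$

*where $C$ is an absolute constant.*

The error is of second order in the potentials, whereas our bound for $q$ alone is of first order, $O(\sqrt{\eta L/f})$. Choosing the largest entry of $y_s$ loses at most $\|y_s-y^*_s\|_1$ in accuracy at node $s$. The same bound therefore controls the expected fraction of additional mistakes relative to exact MM inference.

### Iterative updates and complexity

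**Corollary 8** (Convergence). *On the event of Theorem 7, the updates $\hat y\leftarrow(1-\gamma)\hat y+\gamma(\hat c+M\hat y)$ with $\gamma=1/(1+\|J\|)$ converge. Their iteration matrix has its spectrum in $[0,1-\gamma f/4]$.*

One update costs $O(k^2)$ per node and edge. The sampler of Theorem 3 is much slower, and we have not optimized its exponent.

## 4 Limits

Three questions remain. Can the potentials be much larger than $1/\sqrt\Delta$? Can far fewer labels suffice? Are labels needed at all?

Say that an algorithm *solves* a class of instances if, for each of them, it returns the MM label of a given target node with probability at least $0.9$ over the labels and its own coins.

**Theorem 9** (Hardness). *There are absolute constants $f_0,C>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm solves any of the following classes of two-class MRFs:*

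*(a) $f$ is any fixed constant in $(0,f_0]$, $\Delta=\Theta(\sqrt n)$, and $\theta\le C\ln n/\sqrt\Delta$;*

*(b) $f$ is part of the input and $\eta\le f^{2-\epsilon}$, for any fixed $\epsilon\in(0,1)$;*

*(c) there are no labels and $\eta\le n^{-1/2}$.*

## 5 Conclusions

For labels drawn from the model and revealed at a small constant rate, the tractability threshold on general graphs is $\theta=1/\sqrt\Delta$ up to logarithmic factors. Below it, centering at the labels makes the linearization stable without changing the model.

Two gaps remain. The factor $L^2$ in Eq. (1) means that our results do not improve on contraction for bounded degree. Also, the best exponent of $f$ in Eq. (1) lies between $2$ and $3$, and we have not determined it.

## A Nomenclature

| | |
|---|---|
| $C$, $O(\cdot)$ | absolute constants, independent of $k$ and $c_0$ |
| $\lvert v\rvert$, $\lVert X\rVert$ | Euclidean norm, operator norm |
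| $X_+$ | positive part of a symmetric matrix |
| residual vector | a vector each of whose blocks sums to $0$ |
| $\lVert v\rVert_p^2$ | $\sum_{s,i}v_s(i)^2/p_s(i)$ |
| $p\approx_\rho p'$ | $e^{-\rho}p\le p'\le e^{\rho}p$ entrywise |
| $\mathbb E_s$, $D_s$ | expectation over $z_s$ given all other labels; $D_s:=I-\mathbb E_s$ |

We use $|v|^2\le\sum_s\|v_s\|_1^2\le\|v\|_p^2$. Fields that differ by at most $\rho/2$ in each entry have $\approx_\rho$ softmaxes. Under Eq. (1), both $\|J\|$ and $\sum_t\theta_{st}$ are at most $\sqrt{\eta n}\le f\sqrt n$.

## B Derivation of almost stability

Throughout this section, $\eta$ is below a small absolute constant.

### Recentering

**Lemma 10** (Recentering). *(a) We have $\|R(p)a\|_p\le|a|$, and hence $\|R(p)\|\le1$. For $\lambda\ge0$, the bound $R(p)^{\mathsf T}JR(p)\preceq\lambda I$ holds if and only if $v^{\mathsf T}Jv\le\lambda\|v\|_p^2$ for all residual $v$.*

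*(b) For one block, if $p\approx_\rho p'$ with $\rho\le1$, then $R(p')=R(p)T$ for some $T$ with $\|T-I\|\le C\rho$.*

*Proof.* (a) In each block, $R(p)a$ is residual and $\|R(p)a\|_p=|(I-\sqrt p\sqrt p^{\mathsf T})a|$. Conversely, a residual $v$ equals $R(p)a$ for $a=v/\sqrt p$, and $|a|=\|v\|_p$.

(b) Take $T=\operatorname{diag}(p)^{-1/2}R(p')+\sqrt p\sqrt p^{\mathsf T}$. The columns of $R(p')$ are residual and $R(p)\sqrt p=0$, so $R(p)T=R(p')$. With $G=\operatorname{diag}(\sqrt{p'/p})=I+O(\rho)$, we have $T=G-(G^2\sqrt p)(G\sqrt p)^{\mathsf T}+\sqrt p\sqrt p^{\mathsf T}$. □

### Two nodes at a time

Fix $s\ne t$ and condition on all other labels. Write $i,j$ for the classes of $s,t$. In this subsection, $K=J_{st}$ and $\theta=\theta_{st}$. The conditional law of $(i,j)$ is $\pi=\nu(1+\kappa)$, where $\nu=\alpha\otimes\beta$ is the law with the edge removed and

$$\kappa=K-\mathbb E_\nu K+O(\theta^2).$$

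In particular, $\pi(i\mid j)=\alpha_i(1+O(\theta))$, and likewise for $j$.

For functions of $(i,j)$, let $\|\cdot\|$ be the $L^2(\nu)$ norm, which is equivalent to the $L^2(\pi)$ norm. Define the orthogonal projections

$$g_1=\mathbb E_\beta g-\mathbb E_\nu g,\qquad g_2=\mathbb E_\alpha g-\mathbb E_\nu g,\qquad g_{12}=g-\mathbb E_\alpha g-\mathbb E_\beta g+\mathbb E_\nu g .$$

The last one vanishes on functions of a single variable.

**Lemma 11** (Two nodes). *Let $\mathbb E_s\xi=0$ and $\mathbb E_t\zeta=0$. Put $v=\mathbb E_s[\xi z_s]$, $v'=\mathbb E_t[\zeta z_t]$, $d=\|\xi_{12}\|+\theta\|\xi\|$, and $d'=\|\zeta_{12}\|+\theta\|\zeta\|$. Then*

$$\mathbb E_\pi[\xi\zeta]=\mathbb E_\nu[\xi_{12}\zeta_{12}]-\mathbb E_\pi[v^{\mathsf T}Kv']+O(\theta)\big(d\|\zeta\|+d'\|\xi\|\big).$$

*Proof.* The hypotheses say that $\mathbb E_\alpha\xi=-\mathbb E_\alpha[\kappa\xi]$ and $\mathbb E_\beta\zeta=-\mathbb E_\beta[\kappa\zeta]$. Hence $\xi-\xi_1=\xi_{12}+\mathbb E_\alpha\xi$ has norm $O(d)$, and $\zeta-\zeta_2=\zeta_{12}+\mathbb E_\beta\zeta$ has norm $O(d')$. Since $\zeta_2$ depends only on $j$,

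$$\mathbb E_\pi[\xi\zeta]=\mathbb E_\pi[\xi(\zeta-\zeta_2)]=\mathbb E_\nu[\xi_{12}\zeta_{12}]-\mathbb E_\nu[(\mathbb E_\beta\xi)\kappa\zeta]+O(\theta d'\|\xi\|).$$

In the middle term, replace $\mathbb E_\beta\xi$ by $\xi_1$, then $\zeta$ by $\zeta_2$, then $\kappa$ by $K$. The constant $\mathbb E_\nu K$ contributes nothing. Within the stated error, the term equals $\mathbb E_\nu[\xi_1K\zeta_2]$.

Finally, $v(i)=\pi(i\mid j)\xi(i,j)$. So the $\ell_1$ distance between $v$ and the constant vector $(\alpha_i\xi_1(i))_i$ has $L^2$ norm $O(d)$, and similarly for $v'$. The entries of $K$ are at most $\theta$ in absolute value. Thus $\mathbb E_\pi[v^{\mathsf T}Kv']$ also equals $\mathbb E_\nu[\xi_1K\zeta_2]$ within the stated error. □

Part (a) of the next lemma is a multi-class Bochner inequality. The method is that of Boudou et al. (2006), Göbel et al. (2026), and especially Wang (2026), who uses a two-spin estimate for Ising models. Part (b) is a discrete counterpart of the positivity of the Witten Laplacian on one-forms (Helffer and Sjöstrand 1994). We use it in the opposite direction, to deduce a curvature bound.

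**Lemma 12** (Two inequalities). *(a) For a real function $F(z)$, let $v_s=\mathbb E_s[(D_sF)z_s]$. Then $v$ is residual, $\mathbb E\|v\|_{p(z)}^2=\sum_s\mathbb E(D_sF)^2$, and*

$$\mathbb E\Big(\sum_sD_sF\Big)^2\ge\mathbb E\big[(1-C\eta)\|v\|_{p(z)}^2-v^{\mathsf T}Jv\big].$$

*(b) For every vector-valued function $w(z)$,*

$$\mathbb E[w^{\mathsf T}A(z)w]\le(1+C\eta)\,\mathbb E|w|^2+C\sum_t\mathbb E|D_tw|^2 .$$

*Proof.* (a) The entry $v_s(i)$ is $p_s(i)$ times the value of $D_sF$ at class $i$. This gives the first two claims.

Apply Lemma 11 to $\xi=D_sF$ and $\zeta=D_tF$. Here $\xi_{12}=\zeta_{12}=F_{12}$. The term $\|F_{12}\|^2$ absorbs the errors that are linear in $\|F_{12}\|$, leaving

$$\mathbb E_\pi[\xi\zeta]\ge-\mathbb E_\pi[v_s^{\mathsf T}Kv_t]-C\theta^2\,\mathbb E_\pi[\xi^2+\zeta^2].$$

Average over the other labels and sum over ordered pairs.

(b) Let $\bar w_s=\mathbb E_sw_s$ and $v_s=R(p_s)\bar w_s$. Let $\xi_s=v_s(i)/p_s(i)$, where $i$ is the class of $s$. Then $\mathbb E_s\xi_s=0$, $\mathbb E_s[\xi_sz_s]=v_s$, and $\mathbb E_s\xi_s^2\le|\bar w_s|^2$.

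Fix a pair and condition as above. Put

$$e=\|D_tw_s\|+\theta\|w_s\|,\qquad e'=\|D_sw_t\|+\theta\|w_t\|,\qquad w^\circ=\mathbb E_\nu w .$$

Because $\mathbb E_\beta$ is the orthogonal projection onto functions of $i$, we have $\|w_s-\mathbb E_\beta w_s\|\le\|D_tw_s\|$. Applying $\mathbb E_\alpha$ and using $\|\bar w_s-\mathbb E_\alpha w_s\|=O(\theta\|w_s\|)$ gives $\|\bar w_s-w_s^\circ\|=O(e)$.

Up to a function of $j$, the function $\xi_s$ equals $\bar w_s(i)/\sqrt{\pi(i\mid j)}$. This is within $O(e)$ in norm of $w_s^\circ(i)/\sqrt{\alpha_i}$, a function of $i$. So $d=O(e)$ in Lemma 11, and symmetrically $d'=O(e')$.

By Lemma 10, $A_{st}=A^\circ+O(\theta^2)$ in operator norm, where $A^\circ=R(\alpha)^{\mathsf T}KR(\beta)$ has norm at most $\theta$. Therefore both $\mathbb E_\pi[v_s^{\mathsf T}Kv_t]=\mathbb E_\pi[\bar w_s^{\mathsf T}A_{st}\bar w_t]$ and $\mathbb E_\pi[w_s^{\mathsf T}A_{st}w_t]$ equal

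$$w_s^{\circ\mathsf T}A^\circ w_t^\circ+O(\theta)\big(e\|w_t\|+e'\|w_s\|\big).$$

For the latter, replace $\pi$ by $\nu$, and replace $w_s,w_t$ by $\mathbb E_\beta w_s,\mathbb E_\alpha w_t$, which are independent under $\nu$. Lemma 11 now gives

$$\mathbb E_\pi[\xi_s\xi_t]\le-\mathbb E_\pi[w_s^{\mathsf T}A_{st}w_t]+C(e^2+e'^2).$$

Insert this in $0\le\mathbb E(\sum_s\xi_s)^2\le\mathbb E|w|^2+\sum_{s\ne t}\mathbb E[\xi_s\xi_t]$. □

### Theorem 5: A recursion for moments

*Proof of Theorem 5.* Let $m_r=\mathbb E\operatorname{tr}A_+^r$ for integers $r\ge2$. Put $\varphi(\lambda)=\lambda_+^{r/2}$ and $W=\varphi(A)$. Applying Lemma 12(b) to each column of $W$ gives

$$m_{r+1}\le(1+C\eta)m_r+C\sum_t\mathbb E\|D_tW\|_F^2. \tag{3}$$

Fix $t$, and obtain $z'$ from $z$ by resampling node $t$. Then $z'$ also has law $\mathbb P$. Writing $A',W'$ for the matrices at $z'$, we have $\mathbb E\|D_tW\|_F^2=\frac12\mathbb E\|W'-W\|_F^2$.

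Since $p_s(z')\approx_{4\theta_{st}}p_s(z)$, Lemma 10 gives $A'=T^{\mathsf T}AT$ with $T$ block diagonal. The $s$-th blocks of $E_1=T^{\mathsf T}-I$ and $E_2=T^{-1}-I$ have norm at most $C\theta_{st}$.

Let $Au=\lambda u$ and $A'u'=\lambda'u'$. From $A'T^{-1}=T^{\mathsf T}A$ we get

$$(\lambda'-\lambda)\,u'^{\mathsf T}u=\lambda\,u'^{\mathsf T}E_1u-\lambda'\,u'^{\mathsf T}E_2u .$$

Checking the possible signs of $\lambda,\lambda'$ shows that

$$|\varphi(\lambda')-\varphi(\lambda)|\max(|\lambda|,|\lambda'|)\le r\,|\lambda'-\lambda|\max(\varphi(\lambda),\varphi(\lambda')).$$

Together these give

$$|u'^{\mathsf T}(W'-W)u|\le r\max(\varphi(\lambda),\varphi(\lambda'))\big(|u'^{\mathsf T}E_1u|+|u'^{\mathsf T}E_2u|\big).$$

This bound holds however large the negative eigenvalues are. Square it and sum over both orthonormal eigenbases. With $W_s$ the $s$-th block row of $W$,

$$\|W'-W\|_F^2\le2r^2\sum_{\ell=1,2}\big(\|W'E_\ell\|_F^2+\|E_\ell W\|_F^2\big)\le Cr^2\sum_s\theta_{st}^2\big(\|W'_s\|_F^2+\|W_s\|_F^2\big).$$

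Taking expectations and summing over $t$ turns Eq. (3) into

$$m_{r+1}\le(1+Cr^2\eta)\,m_r .$$

As $m_2\le\|J\|_F^2\le n$, we obtain $m_r\le ne^{C\eta r^3}$. By Markov's inequality, the probability in the theorem is at most $n\exp(C\eta r^3-r\epsilon/2)$.

Take $r=\lfloor\sqrt{\epsilon/(4C\eta)}\rfloor$. If $r\ge2$, the claim follows. Otherwise $\epsilon^{3/2}/\sqrt\eta=O(1)$, and the claimed bound exceeds $1$ for small $c$. □

## C Derivation of the linearization

Assume Eq. (1) and set $\rho:=C_1\sqrt{\eta L/f}$. We first choose $C_1$ large enough for the tail bounds below. We then choose $c_0$ small, so that in particular $\rho\le f/64$.

**Lemma 13** (Labels give a margin). *With probability at least $1-e^{-10L}$ over $(z,S)$,*

$$\|h(z)-\hat h\|_\infty\le\rho/2, \tag{4}$$

$$v^{\mathsf T}Jv\le(1-f/4)\|v\|_q^2\quad\text{for all residual } v \text{ supported on } U. \tag{5}$$

*Proof.* Condition on $z$. In each entry of $\hat h-h(z)$, the edges with $\theta_{st}>\tau$ contribute at most $\eta/\tau=\sqrt{\eta L/f}$. The other edges contribute independent centered terms, each bounded by $\tau/f$, with total variance at most $\eta/f$. Since $\tau L/f=\sqrt{\eta L/f}$, Bernstein's inequality and a union bound give Eq. (4) except with probability $e^{-11L}$.

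By Theorem 5 and Eq. (1), $A=A(z)\preceq(1+f/16)I$ except with probability $e^{-11L}$. Fix such a $z$ and let $B=(A-I/2)_+$. Since $(\lambda-\frac12)_+\le\lambda^2/2$,

$$\operatorname{tr}B_{ss}\le\tfrac12\sum_t\|A_{st}\|_F^2\le\eta/2 .$$

Let $\Pi_s$ project onto block $s$, and put $X_s=B^{1/2}\Pi_sB^{1/2}$. Then $0\preceq X_s\preceq\eta I$, $\sum_sX_s=B$, and $\|B_{UU}\|=\|\sum_{s\in U}X_s\|$.

We use the matrix Bernstein inequality (Tropp 2012). For independent centered symmetric matrices of dimension $N$, each of norm at most $a$, whose expected squares have a sum of norm at most $\sigma^2$, the top eigenvalue of their sum exceeds $x$ with probability at most $N\exp(-x^2/(2\sigma^2+2ax/3))$.

Apply it to $(\mathbf 1_{s\in U}-(1-f))X_s$, with $a=\eta$, $\sigma^2=f\eta$, and $x=f/16$. Except with probability $e^{-11L}$,

$$\lambda_{\max}(A_{UU})\le\tfrac12+\|B_{UU}\|\le\tfrac12+(1-f)\big(\tfrac12+\tfrac f{16}\big)+\tfrac f{16}\le1-\tfrac{3f}8 .$$

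Eq. (4) gives $p(z)\approx_\rho q$. Lemma 10(a) now yields Eq. (5), because $e^\rho(1-3f/8)\le1-f/4$. □

*Proof of Theorem 7.* By Markov's inequality, except with probability $e^{-5L}$ over the labels, the event of Lemma 13 has posterior probability at least $1-e^{-5L}$. Fix such labels. Eq. (5) depends only on the labels, so it holds.

The matrix $M$ has the eigenvalues of $R(q_U)^{\mathsf T}J_{UU}R(q_U)$, which proves the first claim. For residual $u,v$ we have $\langle u,Mv\rangle_q=u^{\mathsf T}Jv$. Hence

$$\|(I-M)^{-1}v\|_q\le(4/f)\|v\|_q. \tag{6}$$

Define the residual vector $r(z)$ on $U$ by

$$p_s(z)=q_s+V(q_s)(h_s(z)-\hat h_s)+r_s(z).$$

For $s\in U$, the posterior mean of $p_s(z)$ is $y_s^*$. Taking posterior means and subtracting Eq. (2) gives, on $U$,

$$y^*-y=(I-M)^{-1}\,\mathbb E[r\mid S,z_S].$$

Where Eq. (4) holds, Taylor expansion gives $|r_s(i)|\le C\rho^2q_s(i)$, so $\|r\|_q\le C\rho^2\sqrt n$. By Eq. (6), this part contributes at most $C\rho^2/f=O(\eta L/f^2)$ to the normalized error.

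Elsewhere, $|r|\le|p-q|+|h-\hat h|\le2n$. The identity $(I-M)^{-1}r=r+(I-M)^{-1}Mr$, together with $\|Mr\|_q\le\|J\||r|$ and Eq. (6), gives $|(I-M)^{-1}r|\le5\sqrt n\,|r|$. This part contributes at most $10\sqrt k\,ne^{-5L}\le\delta$. □

## D Derivation of the sampler

Eq. (5) gives convexity only near $q$, and the posterior may have other modes elsewhere. We remove them by restricting a Legendre transform to a box around $q$.

All vectors in this section are indexed by $U$. Put

$$H:=(J_{UU}-I/2)_+,\qquad J^0:=J_{UU}-H,\qquad b':=b_U+J_{US}z_S .$$

Then $\operatorname{tr}H_{ss}\le\eta/2$, $J^0\preceq I/2$, and $(J^0)^2\preceq J_{UU}^2$. For a field $g$, define

$$\mu_g(z)=\exp\big((b'+g)^{\mathsf T}z+\tfrac12z^{\mathsf T}J^0z-\Phi(g)\big),$$

with mean $m(g)=\nabla\Phi(g)$ and single-node conditionals $p^g(z)$.

The diagonal blocks $-H_{ss}$ of $J^0$ act as priors, because the $z_s$ are indicator vectors. So $\mu_g$ is a pairwise MRF of strength at most $\eta$, and its interaction matrix is at most $J^0+\eta I$ in the semidefinite order.

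### The model without its large eigenvalues

**Lemma 14** (Inner model). *For every $g$:*

*(a) The single-node Gibbs sampler for $\mu_g$ has spectral gap at least $1/(4n)$, and $\operatorname{Cov}_{\mu_g}(z)\preceq4I$.*

*(b) With $\mu_g$-probability at least $1-e^{-10L}$, we have $p^g(z)\approx_\rho m(g)$.*

*(c) If Eq. (5) holds and $m(g)\approx_{3\rho}q$, then $\operatorname{Cov}_{\mu_g}(z)\preceq(H+\frac f{16}I)^{-1}$.*

*Proof.* Take all expectations under $\mu_g$, and let $\mathcal L=\sum_sD_s$.

(a) Lemma 12(a) gives $\mathbb E(\mathcal LF)^2\ge\mathbb E\,Q_z(v)$, where

$$Q_z(v):=(1-C\eta)\|v\|_{p^g(z)}^2-v^{\mathsf T}J^0v\ge\tfrac14\|v\|_{p^g(z)}^2 .$$

Thus $\mathbb E(\mathcal LF)^2\ge\frac14\mathbb E[F\mathcal LF]$. The kernel of $\mathcal L$ consists of the constants, so $\mathcal L$ has gap at least $\frac14$. The Gibbs sampler is $I-\mathcal L/|U|$.

Given a vector $a$, solve $\mathcal LF=a^{\mathsf T}(z-m(g))$. Then $\operatorname{Var}(a^{\mathsf T}z)$ equals both $\mathbb E(\mathcal LF)^2$ and $\mathbb E[a^{\mathsf T}v]$. Hence

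$$\operatorname{Var}(a^{\mathsf T}z)\le\mathbb E\sup_{v\text{ residual}}\big(2a^{\mathsf T}v-Q_z(v)\big). \tag{7}$$

The supremum is always at most $4|a|^2$.

(b) Part (a) holds for all fields, so $\nabla^2\Phi\preceq4I$ and $\mathbb Ee^{a^{\mathsf T}(z-m(g))}\le e^{2|a|^2}$. Each entry of a local field is an affine function of $z$ with coefficient norm at most $\sqrt\eta$.

Let $G$ be the largest absolute deviation of such an entry from its mean. For $\lambda=\sqrt{L/\eta}$,

$$\mathbb Ee^{\lambda G}\le2nk\,e^{2L}\le e^{3L}.$$

So $G\le13\sqrt{\eta L}$ except with probability $e^{-10L}$, and $\mathbb Ee^{2G}\le e^{6\sqrt{\eta L}}$.

If $\bar p$ is the softmax of the mean local fields, then $p^g(z)\approx_{2G}\bar p$. By Jensen's inequality, $m(g)=\mathbb Ep^g(z)\approx_{6\sqrt{\eta L}}\bar p$. The claim follows for $C_1\ge32$.

(c) On the event in (b), $p^g(z)\approx_{4\rho}q$. By Eq. (5),

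$$Q_z(v)\ge(1-f/8)\|v\|_q^2-v^{\mathsf T}Jv+v^{\mathsf T}Hv\ge v^{\mathsf T}(H+\tfrac f8I)v .$$

Eq. (7) therefore gives $\operatorname{Cov}(z)\preceq(H+\frac f8I)^{-1}+4e^{-10L}I$. Since $\|H\|\le f\sqrt n$,

$$(H+\tfrac f{16}I)^{-1}-(H+\tfrac f8I)^{-1}\succeq\tfrac1{64n}I\succeq4e^{-10L}I .\qquad\square$$

### Theorem 3: A log-concave surrogate

We use the Hubbard–Stratonovich transform, as do Bauerschmidt and Bodineau (2019) and Koehler, Lee, and Risteski (2022). We also use log-concave sampling (Applegate and Kannan 1991): if $\Psi$ is convex and $\Lambda$-Lipschitz on $[-D,D]^N$, a Metropolis walk samples the density proportional to $e^{-\Psi}$ on that cube, to total variation error $\epsilon$, in $\operatorname{poly}(N,D,\Lambda,1/\epsilon)$ steps.

*Proof of Theorem 3.* Let $w=H^{1/2}z+\zeta$, where $\zeta$ is an independent standard Gaussian vector. Given the labels, $w$ has density proportional to $e^{-\Psi}$, where

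$$\Psi(w)=\tfrac12|w|^2-\Phi(H^{1/2}w).$$

Given also $w$, the labeling has law $\mu_g$ with $g=H^{1/2}w$. By Lemma 14(a), it suffices to sample $w$.

*(i) The surrogate is convex.* Assume Eq. (5). Let $\Gamma$ be the Legendre transform of $\Phi$, defined on stacked positive probability vectors. Every such vector is $m(g)$ for some $g$, and $\Phi(g)=\max_m(g^{\mathsf T}m-\Gamma(m))$ with maximizer $m(g)$ (Wainwright and Jordan 2008, ch. 3).

Let $\mathcal B$ be the compact convex set of such vectors with $m\approx_{3\rho}q$. At $m(g)\in\mathcal B$, the second derivative of $\Gamma$ in a residual direction $v$ is

$$\sup_a\big(2a^{\mathsf T}v-a^{\mathsf T}\operatorname{Cov}_{\mu_g}(z)\,a\big)\ge v^{\mathsf T}Hv,$$

by Lemma 14(c). So $\Gamma(m)-\frac12m^{\mathsf T}Hm$ is convex on $\mathcal B$. Define $\tilde\Phi(g):=\max_{m\in\mathcal B}(g^{\mathsf T}m-\Gamma(m))$ and

$$\tilde\Psi(w):=\tfrac12|w|^2-\tilde\Phi(H^{1/2}w)=\min_{m\in\mathcal B}\Big(\tfrac12|w-H^{1/2}m|^2+\Gamma(m)-\tfrac12m^{\mathsf T}Hm\Big).$$

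This is a partial minimum of a jointly convex function, so it is convex everywhere. Moreover, $\tilde\Psi\ge\Psi$, with equality whenever $m(H^{1/2}w)\in\mathcal B$.

*(ii) The surrogate is accurate.* For $g=H^{1/2}w$, the local field of $\mu_g$ at $(s,i)$ is

$$h_s(z)(i)+(H_{ss}z_s)(i)-\tfrac12H_{ss}(i,i)+(H^{1/2}\zeta)_s(i).$$

The two middle terms total at most $\eta$ in absolute value, and the last term has variance at most $\eta$. So $p^g(z)\approx_\rho p(z)$ except with probability $e^{-10L}$. Together with Eq. (4) and Lemma 14(b), this gives

$$q\approx_\rho p(z)\approx_\rho p^g(z)\approx_\rho m(g).$$

Also, $\|w\|_\infty\le D:=n+5\sqrt L$ except with probability $e^{-10L}$. The total failure probability over $(z,S,\zeta)$, including Eq. (5), is at most $4e^{-10L}$.

By Markov's inequality, with probability at least $1-\delta$ over the labels, Eq. (5) holds and the set $\{w:\tilde\Psi(w)=\Psi(w),\ \|w\|_\infty\le D\}$ has posterior probability at least $1-\delta/2$.

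Restrict $e^{-\tilde\Psi}$ to the cube $\|w\|_\infty\le D$. It is at most $e^{-\Psi}$ everywhere and equals it on that set. The two normalized densities are therefore within total variation distance $\delta/2$.

*(iii) The surrogate is computable.* For polynomially bounded $a$, the Gibbs sampler estimates $m(a)$ to any inverse-polynomial accuracy. Numerical integration then estimates $\Phi(a)-\Phi(0)=\int_0^1a^{\mathsf T}m(ta)\,dt$. The constant $\Phi(0)$ is irrelevant for sampling. Next,

$$\tilde\Phi(g)=\min_a\Big(\Phi(a)+\max_{m\in\mathcal B}(g-a)^{\mathsf T}m\Big). \tag{8}$$

Every $a$ gives an upper bound, by Fenchel's inequality. If $m(a^*)$ attains the maximum defining $\tilde\Phi(g)$, then first-order optimality gives equality at $a^*$.

The log-odds of $m_s(a^*)$ differ from those given by $b_s+a_s^*$ by $O(\sqrt n)$. The log-odds of $q_s$ differ from those given by $b_s$ by $O(\sqrt n)$. Since $m(a^*)\in\mathcal B$, subtracting a constant in each block makes $\|a^*\|_\infty=O(\sqrt n)$.

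Thus Eq. (8) minimizes a convex Lipschitz function over a cube of polynomial size, and its inner maximum is a linear program. Projected subgradient descent with the estimated gradients solves it to inverse-polynomial accuracy in polynomial time.

Finally, $\tilde\Psi$ has a polynomial Lipschitz constant on the cube $\|w\|_\infty\le D$, so the Metropolis walk applies. An evaluation error $\epsilon$ changes each step by $O(\epsilon)$ in total variation. We make all numerical and sampling errors total at most $\delta/2$, sample $w$, and output a sample of $\mu_{H^{1/2}w}$. □

## E Hardness of node labeling

We build models whose random labels can be simulated without knowing a solution. Step 2 adapts circuit masking (Ishai, Sahai, and Wagner 2003) and its recursive amplification (Ananth, Ishai, and Sahai 2018). Step 4 uses the mixture argument of Duc, Dziembowski, and Faust (2014). Step 5 uses clique gadgets in the spirit of Galanis, Kalavasis, and Kandiros (2024).

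*Proof of Theorem 9.* A *system* consists of Boolean variables and constraints. Each constraint involves at most three variables. Each variable occurs in at least one and at most $d$ constraints, for an absolute constant $d\ge3$. One *target variable* carries a trivial unary *target constraint*. Let

$$Z(\omega)=\sum_{\text{assignments}}\omega^{\#\text{violated constraints}},$$

so that $Z(0)$ counts solutions.

*Step 1: A system for SAT.* Given a formula, call the bit that indicates its satisfiability the *answer*. Build a circuit of fan-in and fan-out two with $\ell$ input bits: a target bit, an assignment, and ten padding bits. It accepts the all-zero input, and all inputs with target bit $1$ and a satisfying assignment. In a uniform accepted input, the target bit is the answer with probability at least $0.999$.

Take $\Theta(\ell)$ copies of the circuit, at least $2\ell$ of them. Constrain every gate, and require every copy to accept. For each input bit, tie its copies together by equalities along a constant-degree expander with edge expansion at least $1$. Solutions correspond to accepted inputs. Let $N$ be the total number of variables and constraints.

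An assignment with $j$ violations is determined by its majority input, at most $j$ input variables that deviate from the majority, and at most $j$ violated gates. If $j<\ell$, some copy has neither a deviation nor a violation, so the majority input is accepted. With $x=(N+1)^2\omega$,

$$Z(\omega)\le Z(0)\sum_{j\ge0}x^j+2^\ell\sum_{j\ge\ell}x^j=(1+o(1))Z(0)\qquad\text{for }\omega\le N^{-4}.$$

*Step 2: Masking.* Replace each variable by $d+1$ shares whose sum modulo $2$ is its value.

Write an ordinary constraint as a multilinear equation over $\mathbb F_2$. Expanding it gives $y_1+\dots+y_a=0$, where each monomial $y_j$ contains at most one share of each variable. Pad with zero monomials so that $a\ge3$. The gadget for the constraint copies each share along a chain of equalities and computes each $y_j$ from its own copies. It then imposes $r_j=r_{j-1}+y_j$ around a cycle of $a$ new variables. The gadget has two internal solutions if the constraint holds, and none otherwise.

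The gadget for the target constraint adds up the shares into a new target variable, which gets a new target constraint. The result is again a system, and each gadget has at most $G=O(1)$ constraints.

Now *expose* constraints independently, each ordinary one with probability at most $\phi$. The *view* of a solution is the exposed set together with the values of its variables. Call an old ordinary constraint exposed if at least two constraints of its gadget are. Call the old target constraint exposed if at least one is. These events are independent. The bound $\phi$ becomes $(G\phi)^2$, and the exposure probability of the target grows by at most $G\phi$.

The view of a uniform new solution can be sampled from the view of a uniform old one, as follows. For exposed old constraints the values are known, so we sample their shares and gadget interiors. A gadget with a single exposed constraint needs at most one share of each variable, since $r_{j-1}$ is a fresh fair bit. So each unknown variable needs at most $d$ of its $d+1$ shares, and these are independent fair bits.

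Mask $\lceil\log_2\log_2N\rceil$ times. The final system has size $N'=N\operatorname{polylog}N$. Suppose that its constraints are exposed with probability at most $\phi_0:=10^{-4}/G^2$ each. The bound $G^2\phi$ is squared at every level. So with probability at least $0.998$ nothing in the original system is exposed, and the view can be sampled without knowing a solution.

Summing over gadget interiors shows that masking a system of size $N_1$ once gives

$$Z_{\rm new}(\omega)/Z_{\rm new}(0)\le(1+C\omega)^{N_1}Z_{\rm old}(C\omega)/Z_{\rm old}(0).$$

Hence the final system has $Z(\omega)=(1+o(1))Z(0)$ at $\omega=N^{-5}$.

*Step 3: A pairwise model.* The indicator that a constraint is violated is an integer polynomial of degree at most three. Replace its cubic monomial $x_1x_2x_3$ by $ux_3$ for a new bit $u$, and add a large constant multiple of $x_1x_2-2x_1u-2x_2u+3u$. The result is a nonnegative integer quadratic. It vanishes exactly when the constraint holds and $u=x_1x_2$.

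Weight each assignment by $\omega/2$ raised to the sum of these quadratics. This gives a two-class MRF within total variation distance $o(1)$ of a uniform solution. In spins $\sigma=\pm1$, its log-weight $\mathcal H(\sigma)$ has $O(1)$ terms per constraint, with coefficients $O(\ln N)$. Its target spin encodes the answer with probability at least $0.998$.

*Step 4: Part (a).* We replace each term $\pm K\sigma_s\sigma_t$, with $K>0$, by weak edges. Add a block of $B=N'$ spins, let $X$ be their sum divided by $\sqrt B$, and give them the log-weight

$$-\beta X^2/2+\beta uaX,\qquad a=(\sigma_s\pm\sigma_t)/2 .$$

Summing out the block creates the coupling $\pm\frac12\ln(F(u)/F(0))$, where $F(x)=e^{\beta x^2/2}\,\mathbb Ee^{-\beta(X-x)^2/2}$ and the expectation is over fair signs.

Let $Y$ be a sum of $vB$ fair signs divided by $\sqrt B$, with $v\in[\frac12,1]$. The Berry–Esseen theorem gives, uniformly in $x$,

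$$\mathbb Ee^{-\beta(Y+x)^2/2}=(1+\beta v)^{-1/2}\Big[e^{-\beta x^2/(2+2\beta v)}+O\big(\sqrt{\beta/B}\big)\Big]. \tag{9}$$

Fix a small constant $u_0$. At $u=u_0$ the coupling has size at least $(\beta-1)u_0^2/4-o(1)$. So for a suitable $\beta=\Theta(\ln N)$, some $u\in[0,u_0]$ gives exactly $K$, and bisection finds it to exponential precision. The new model has $n=\Theta(B^2)$, $\Delta=\Theta(B)$, and $\theta=O(\ln n/\sqrt\Delta)$.

Given $\sigma$, the blocks are independent. Suppose that at most half of a block is labeled, and let $X_S$ be the labeled part of $X$. Relative to fair signs, the labels have density proportional to the bracket in Eq. (9) at $x=X_S-ua$. Up to $o(1)$, this bracket is $1$-Lipschitz, and its mean is bounded below by a positive constant.

The three laws for $a\in\{-1,0,1\}$ are therefore within total variation distance $O(u_0)$. They share a common mixture component of weight $1-O(u_0)$. All components can be sampled efficiently, since they depend only on a count. Call the block exposed if the common component is not chosen or if more than half of it is labeled.

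Assign each spin of Step 3 to a constraint whose variables determine it, and assign each block to the constraint that produced it. Expose a constraint if one of its spins is labeled or one of its blocks is exposed. These events are independent, and for small $f_0$ and $u_0$ each has probability at most $\phi_0$.

By Step 2, the labels can be simulated within total variation distance $0.003$. By Markov's inequality, with probability at least $0.98$ the posterior of the target gives the answer probability at least $0.9$. A solver run on simulated labels thus decides SAT with probability above $0.8$, which implies $\mathrm{NP}=\mathrm{RP}$.

*Step 5: Parts (b) and (c).* Return to Step 3, and let $\Lambda$ be the sum of the absolute coefficients of $\mathcal H$. Fix a small $\kappa>0$ and let $B$ be a sufficiently large power of $N$. Let $x_0\sim B^{-1/4+\kappa}$ be a possible average of $B$ signs.

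Replace each spin $s$ by a clique of $B$ spins with average $X_s$. Use the log-weight

$$\frac{\beta B}2\sum_sX_s^2+\mathcal H(X/x_0),\qquad\beta=\frac{\operatorname{artanh}x_0}{x_0}.$$

This model has $\eta=O(1/B)\le n^{-1/2}$.

Up to a factor $B+1$, an isolated clique gives the average $x$ a weight proportional to $e^{-BI(x)}$, where

$$I(x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}-\frac{\beta x^2}2 .$$

As a function of $x^2$, this has second derivative at least $\frac16$ and is stationary at $x_0^2$. So $I(x)-I(x_0)\ge(x^2-x_0^2)^2/12$.

Put $D=\max_s|X_s^2/x_0^2-1|$. Then $|\mathcal H(X/x_0)-\mathcal H(\operatorname{sign}X)|\le\Lambda D$. Relative to the vector with all entries $x_0$, a vector $X$ has weight at most

$$(B+1)^{O(N')}\exp\big(2\Lambda+\Lambda D-Bx_0^4D^2/12\big).$$

Summing over $X$ gives $\mathbb P(D>B^{-\kappa})\le e^{-B^\kappa}$. Otherwise $\Lambda D=o(1)$. By the sign symmetry of each clique, $\operatorname{sign}X$ is within total variation distance $o(1)$ of the model in Step 3.

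Let $f=\Theta(B^{-1/2-3\kappa})$, so that $\eta\le f^{2-\epsilon}$ for small $\kappa$. Given $X$, the labels in a clique are a sample without replacement, of size $O(fB)$ with high probability. They are within $O(f)$ of independent signs of mean $X_s$ (Diaconis and Freedman 1980). By Pinsker's inequality, those are within $O(x_0\sqrt{fB})=O(B^{-\kappa/2})$ of fair signs. So fair coins simulate all labels up to error $o(1)$.

Choose the target node in the clique of the target spin. If it is unlabeled, its posterior mean is that of its clique average, up to $O(f)=o(x_0)$. With probability at least $0.97$, this mean has size at least $x_0/2$ and its sign encodes the answer. A solver again decides SAT. The same argument with no labels proves (c). □
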